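# End-to-End Gains of Noise Search in Diffusion Models: A Dimension-Free Factorization and the Optimal Use of a Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise search improves a diffusion sampler by drawing several candidates at each denoising step and keeping the one that a verifier prefers. Cao, Tang, Li and Zheng (2026) showed that the gain in the *intermediate* score from $K$ candidates is a step sensitivity times $a_K$, the expected maximum of $K$ standard normals. Their error bound is linear in $K$ and in the dimension. We prove a factorization for the score of the *final* sample. First, under their assumption, we show that centering and scaling by the true mean and standard deviation reduces the one-step error to a dimension-free multiple of $\log K$, with the optimal leading constant. Second, for a Lipschitz sampler with smooth value functions, we show that every adaptive choice of candidate counts $K_1,\dots,K_T$ with budget $B$ has final gain $\sum_t w_t\,\mathbb E a_{K_t}$ up to a dimension-free error. The weights $w_t$ are deterministic and are computed without search. For Euler samplers with bounded regularity constants and $\log B=O(T)$, the error is $O(T\log(eB/T))$, and this order is attained. Third, we bound the gain of every tree search over independently drawn candidates, including beam search and backtracking. For calibrated scores, a single-pass threshold rule attains this bound to leading order.

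**Key words:** diffusion models; computational budget allocation; order statistics; water-filling; tree search; martingale embedding

## 1. Introduction

A diffusion sampler produces its output in $T$ stochastic steps. Given $B>T$ network evaluations, it can try several noise vectors at a step, score each resulting latent, and continue from the best one (Ma et al., 2025; Ramesh and Mardani, 2025). The designer must decide how to spend the evaluations so that the final sample scores as highly as possible.

Cao et al. (2026) base their answer on a location-scale theorem. Consider a step with noise scale $s_t$ in dimension $d$, whose score map $\Psi_t$ has Hessian bounded by $L_t$. Let $\mu_t$ be the score at the noise-free point, and let $\sigma_t=s_t|\nabla\Psi_t|$ there. Their Theorem 1, with the constant from its proof, states that the candidate scores satisfy

$$
\Bigl|\mathbb E\max_{k\le K}S_t^{(k)}-\mu_t-\sigma_ta_K\Bigr|\le \tfrac12\,K\,d\,L_ts_t^2 . \tag{1}
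$$

They then assume that $\sigma_t$ does not depend on the state, and maximize the surrogate $\sum_t\sigma_ta_{K_t}$ by water-filling.

Three gaps separate this analysis from the design problem. The error in (1) is proportional to $d$, which is large in applications. The surrogate is identified with the final score only for a linear example, whereas in general search moves the trajectory and changes the later sensitivities. Finally, the optimization covers only procedures that fix a candidate count before searching a step. This paper addresses each gap.

First, under the same assumption, we obtain the one-step error $L_ts_t^2(\log K+\sqrt{2\log K})$ by using the mean and standard deviation of a candidate's score as location and scale. The coefficient of $\log K$ is optimal (Theorem 1 and Proposition 1).

Second, and as our main result, we prove the factorization for the final score. It allows nonlinear dynamics, state-dependent sensitivities, imperfect intermediate scores and adaptive counts. The correct weight of a step is a normalized covariance between its score and the final score. Offline water-filling with these weights is nearly optimal among adaptive schedulers (Theorem 2 and Corollary 1).

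Third, we bound the gain of all tree searches by a second water-filling program. When the intermediate scores are conditional expectations of the final score, deterministic acceptance thresholds attain its value to leading order, and this value exceeds that of fixed counts (Theorems 3 and 4).

### 1.1 Related Literature

*Search in diffusion samplers.* The closest work is Cao et al. (2026), from which we take the model and the allocation question. Other procedures select by estimated values (Li et al., 2025), resample particles (Singhal et al., 2025), or stop a step early and carry the unused budget forward (Kim et al., 2025). Fan et al. (2026) find that reward models can rank early previews poorly, an effect that our weights account for. We know of no earlier end-to-end error bound for the factorization with nonlinear scores.

*Selection and stopping.* For exactly bivariate normal pairs, selecting on one coordinate raises the other by its standard deviation times the correlation times $a_K$. This is a classical fact about concomitants (David and Nagaraja, 2003), applied to verifiers by Reddy M and Karmakar (2026). Lemma 3 is a quantitative version for nonlinear scores. Reservation thresholds are classical in sequential search (Weitzman, 1979), and Kalayci et al. (2025) use them in place of best-of-$N$. The truncation bound in the proof of Theorem 3 is that of Lai and Robbins (1976).

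*Gaussian approximation.* Second-order Poincaré inequalities derive approximate normality from Hessian bounds (Chatterjee, 2009; Nourdin et al., 2009). We need an approximation that survives selection among exponentially many trajectories. We borrow the coupling of Eldan et al. (2020), which replaces a martingale's volatility by its root mean square. We control its error under changes of measure with the drift of Föllmer (1985), in the manner of Lehec (2013).

*Organization.* Section 2 sets up the model. Section 3 states the factorizations, the tree-search bound and their sharpness. Section 4 gives the threshold algorithm, and Section 5 discusses limitations. The appendices contain the proofs.

## 2. Model and Problem Formulation

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_n$ for the $L^n$ norm. The standard normal density and distribution function are $\varphi$ and $\Phi$. The letter $C$ denotes absolute constants that may change between occurrences.

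### 2.1 Sampler and Verifier

Fix a prompt and an initial latent $X_0=x_0\in\mathbb R^d$. We number the steps in the order of execution. Without search,

$$
X_t=\bar X_t+s_t\xi_t,\qquad \bar X_t=M_t(X_{t-1}),\qquad t=1,\dots,T, \tag{2}
$$

where $s_t>0$ and the $\xi_t$ are independent $\mathcal N(0,I_d)$ vectors. An Euler step of size $h$ with diffusion coefficient $g_t$ has $s_t=g_t\sqrt h$. A random initial latent can be included as a first step with $M_1=0$.

The final sample has score $v(X_T)$. A candidate latent $x$ at step $t$ has score $\Psi_t(x)$, typically the verifier applied to a denoised prediction. The *value function* of the unsearched sampler is

$$
V_t(x)=\mathbb E[v(X_T)\mid X_t=x].
$$

The scores are *calibrated* if $\Psi_t=V_t$ for all $t$. This holds, for example, if $v$ is linear and the denoiser returns the conditional mean of the sampler's output.

### 2.2 Search Procedures and Budget

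Throughout, $B>T$ is an integer.

**Definition 1** (Tree search). The nodes of depth $t$ are the tuples $(j_1,\dots,j_t)$ of positive integers. Each carries an independent $\mathcal N(0,I_d)$ noise, and its latent is obtained from its parent's by (2). Evaluating a node reveals its noise. A node can be evaluated only after its parent and its lower-numbered siblings; the root is free.

A *tree search* evaluates at most $B$ nodes and outputs an evaluated node of depth $T$. Its decisions may use the revealed noises, independent randomness and full knowledge of the model. We write $X_t^*$ and $\bar X_t^*$ for the latents along the output path. The *gain* is

$$
\Gamma=\mathbb E\,v(X_T^*)-\mathbb E\,v(X_T).
$$

This class contains best-of-$N$, beam search, particle resampling and backtracking, provided that candidates are drawn from (2).

**Definition 2** (Count scheduler). A *count scheduler* is a tree search that makes one forward pass. On reaching step $t$, it chooses $K_t\ge1$ using its past observations. It then draws $K_t$ candidates and keeps one maximizing $\Psi_t$, with ties broken uniformly. The counts satisfy $\sum_tK_t\le B$.

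Our errors are measured by

$$
H=\log\binom BT,\qquad T\log\frac BT\le H\le T\log\frac{eB}T . \tag{3}
$$

## 3. Analysis of the Gain from Search

### 3.1 Per-Step Gains without Dimension Dependence

The first assumption is that of Cao et al. (2026), without requiring continuous second derivatives.

**Assumption 1** (Score smoothness). Each $\nabla\Psi_t$ is $L_t$-Lipschitz. We put $\kappa_t=L_ts_t^2$.

We write $R\in\mathrm{SG}(\nu,c)$, for *sub-gamma*, if

$$
\log\mathbb Ee^{\theta R}\le\frac{\nu\theta^2}{2(1-c|\theta|)}\qquad\text{whenever }c|\theta|<1 .
$$

Let $S$ have distribution function $F$, and let $\upsilon$ be an independent uniform variable on $[0,1]$. The *rank variable* of $S$ is

$$
Z=\Phi^{-1}\bigl(F(S-)+\upsilon\,(F(S)-F(S-))\bigr).
$$

It is standard normal, and $S$ is almost surely a nondecreasing function of $Z$. Keeping the candidate with the largest rank variable is therefore the same as keeping the best score with uniform tie-breaking.

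**Theorem 1** (Dimension-free per-step factorization). *Let Assumption 1 hold, and fix $t$ and $x$. Let $S=\Psi_t(x+s_t\xi)$, where $\xi\sim\mathcal N(0,I_d)$, have mean $m_t(x)$, standard deviation $\tau_t(x)$ and rank variable $Z$.*

*(i) We have $S=m_t(x)+\tau_t(x)Z+R$ with $R\in\mathrm{SG}(\kappa_t^2,\kappa_t)$.*

*(ii) With $\mu_t=\Psi_t(x)$ and $\sigma_t=s_t|\nabla\Psi_t(x)|$, we have $|m_t(x)-\mu_t|\le\kappa_td/2$ and $|\tau_t(x)-\sigma_t|\le\kappa_t\sqrt d$.*

*(iii) For $K\ge1$ independent copies of $S$,*

$$
\Bigl|\mathbb E\max_{k\le K}S^{(k)}-m_t(x)-\tau_t(x)a_K\Bigr|\le\kappa_t\bigl(\log K+\sqrt{2\log K}\bigr). \tag{4}
$$

Appendix A contains the proofs for this section. Theorem 1 needs neither small steps nor a nonzero gradient. It shows that the dimension dependence in (1) comes from the choice of location and scale.

Both must be changed to remove that dependence. For $\Psi_t(x)=L_t|x|^2/2$ at $x=0$, we have $\mu_t=\sigma_t=0$, whereas $m_t=\kappa_td/2$ and $\tau_t=\kappa_t\sqrt{d/2}$. Here (4) determines the benefit of search with vanishing relative error whenever $K\ge2$ and $\log K=o(d)$.

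### 3.2 The End-to-End Factorization

To follow the effect of a selection to the end of the trajectory, we need regularity of the remaining steps.

**Assumption 2** (Trajectory regularity). Each $M_t$ is Lipschitz. For $1\le t\le T$, the functions $\Psi_t$ and $V_t$ are nonconstant, and $\nabla V_t$ is Lipschitz.

Under the unsearched law (2), define

$$
\bar\tau_t^2=\mathbb E\operatorname{Var}\bigl(V_t(X_t)\mid X_{t-1}\bigr),\qquad
w_t=\frac{\mathbb E\operatorname{Cov}\bigl(\Psi_t(X_t),\,v(X_T)\mid X_{t-1}\bigr)}{\bigl(\mathbb E\operatorname{Var}(\Psi_t(X_t)\mid X_{t-1})\bigr)^{1/2}} . \tag{5}
$$

Then $|w_t|\le\bar\tau_t$, and $w_t=\bar\tau_t$ for calibrated scores.

Multiplying $\Psi_t$ by a positive constant changes neither the selection nor $w_t$. From now on we scale $\Psi_t$ so that the denominator in (5) equals $\bar\tau_t$. After this scaling, $L_t$ denotes a common Lipschitz constant of $\nabla\Psi_t$ and $\nabla V_t$. Set $A_0=0$ and

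$$
A_t^2=\operatorname{Lip}(M_t)^2A_{t-1}^2+s_t^2,\qquad
\ell_t=L_ts_tA_t,\qquad
\Lambda=\Bigl(\sum_t\ell_t^2\Bigr)^{1/2},\qquad
\bar\kappa=\max_t\kappa_t .
$$

By induction and Cauchy–Schwarz, $X_t$ and $\bar X_t$ are $A_t$-Lipschitz functions of $(\xi_1,\dots,\xi_t)$. Also $\kappa_t\le\ell_t\le\Lambda$.

Consider an Euler sampler on a bounded time interval, with Lipschitz drift and bounded $g_t$ and $L_t$. It has $\Lambda=O(1)$ and $\bar\kappa=O(1/T)$, with constants that depend only on those bounds.

**Theorem 2** (End-to-end factorization). *Under Assumptions 1 and 2, every count scheduler satisfies*

$$
\Bigl|\Gamma-\sum_{t=1}^Tw_t\,\mathbb Ea_{K_t}\Bigr|\le \mathcal E:=C\,(\Lambda+\bar\kappa\log B)\,H. \tag{6}
$$

*For calibrated scores, the term $\bar\kappa\log B$ can be omitted.*

The proof uses the fact that a search outputs one of only $e^H$ possible paths. This limits how far it can move the sensitivities, which concentrate under the unsearched law.

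**Corollary 1** (Near-optimality of an offline schedule). *Under the same assumptions, let $(K_t^\circ)$ maximize $\sum_tw_ta_{K_t}$ over positive integers with sum at most $B$. The gain of this deterministic schedule is within $2\mathcal E$ of the supremum over all count schedulers.*

Steps with $w_t\le0$ can be given one candidate. On the other steps, the program is the water-filling problem of Cao et al. (2026, Theorem 2), with $w_t$ in place of $\sigma_t$. No state-independence is assumed, and the guarantee concerns the final score. There is no conflict with their regret lower bound, in which the scheduler does not know the profile of the instance.

The change of weights matters even in linear models. Take $d=2$, $T\ge2$, $M_t=\mathrm{id}$ and $v(x)=x^{(1)}$. Let $\Psi_t=v$ for $t\ge2$, and let the raw first score be $\lambda x^{(2)}$. For large $\lambda$, the weights $\sigma_t$ send all spare evaluations to step 1, and the gain is zero. Formula (5) gives $w_1=0$ and $w_t=s_t$ for $t\ge2$.

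**Remark 1** (Range of validity). Running $d$ independent copies of a scalar sampler with additive scores leaves $\Lambda$ and $\bar\kappa$ unchanged and multiplies $w_t$ by $\sqrt d$. Consider accordingly an Euler sampler as above with $w_t\asymp\sqrt{d/T}$, $B=KT$, $K\ge2$ and $\log B=O(T)$. The optimized leading term in (6) has order $\sqrt{dT\log K}$, so the relative error is

$$
O\bigl(\sqrt{T\log K/d}\bigr).
$$

It vanishes when $T\log K\ll d$. For $|\nabla\Psi_t|\asymp\sqrt d$ and $L_t,g_t\asymp1$, the sufficient condition in Remark 1 of Cao et al. (2026) instead requires $T\gg dK^2/\log K$, and it controls only the per-step gains.

### 3.3 A Bound for All Tree Searches

For real $k>1$, put $z(k)=\Phi^{-1}(1-1/k)$ and

$$
b(k)=\mathbb E[Z\mid Z\ge z(k)]=k\varphi(z(k))=\inf_z\bigl\{z+k\,\mathbb E(Z-z)_+\bigr\}, \tag{7}
$$

where $Z$ is standard normal. The last expression also defines $b(1)=0$. The function $b$ is increasing and strictly concave, with $b'(k)=\mathbb E(Z-z(k))_+$. Define

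$$
U(B)=\max\Bigl\{\sum_t\bar\tau_t\,b(k_t):\ k_t\in[1,\infty),\ \sum_tk_t=B\Bigr\}. \tag{8}
$$

Since $b'(1+)=\infty$, the maximizer is interior. It is characterized by a common reservation cost $\lambda^*>0$:

$$
\bar\tau_t\,\mathbb E\bigl(Z-z(k_t)\bigr)_+=\lambda^*\qquad\text{for all }t. \tag{9}
$$

**Theorem 3** (Location-scale structure of the final score). *Let Assumptions 1 and 2 hold.*

*(i) Realize $\xi_t=W_t-W_{t-1}$ with a Brownian motion $W$ in $\mathbb R^d$, whose filtration is $(\mathcal F_r)$. Then*

$$
v(X_T)=\mathbb Ev(X_T)+\sum_t\bar\tau_tZ_t+R,\qquad R\in\mathrm{SG}(2\Lambda^2,2\Lambda),
$$

*where $Z_t$ is standard normal, $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$.*

*(ii) Every tree search satisfies*

$$
\Gamma\le U(B)+2\Lambda\bigl(H+\sqrt H\bigr). \tag{10}
$$

The remainder in (i) has size $\Lambda$, however large $d$ and $T$ are. Section 4 gives a matching algorithm for (ii).

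### 3.4 Sharpness of the Error Terms

**Proposition 1** (A quadratic example). *In any dimension, take $x_0=0$, $M_t=\mathrm{id}$, $s_t=T^{-1/2}$ and $v(x)=\frac L2(x^{(1)}+\lambda)^2$, where $L>0$ and $\lambda\ge0$. Use calibrated scores and $K\ge2$ candidates at each step, so that $B=KT$. Then $\Lambda\le L$ and*

$$
w_t=\bar\tau_t\le L\sqrt{\frac{\lambda^2+1}T},\qquad
\Gamma\ge L\lambda\sqrt T\,a_K+\frac L2\bigl(Ta_K^2-1\bigr).
$$

Recall that $a_K^2\sim2\log K$, and that $H\le T\log(eK)$ here. The proposition has three consequences.

- Take $T=1$ and $\lambda\to\infty$. The supremum of the error in (4) is at least $\kappa_1(a_K^2-1)/2$. It therefore equals $(1+o(1))\kappa_1\log K$ as $K\to\infty$, in every dimension.
- For every $\lambda$, the error in (6) is at least $\frac L2(Ta_K^2-1)-L\sqrt T a_K$. When $Ta_K^2\ge25$, this is at least $LTa_K^2/4\ge\Lambda H/C$. Thus (6) has the optimal order for calibrated scores, and whenever $\bar\kappa\log B=O(\Lambda)$.
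- For $\lambda=0$, concavity gives $U(B)\le L\sqrt T\,b(K)\le L\sqrt{2T\log K}$. Hence $\Gamma-U(B)\ge\Lambda H/C$ for large $T$, and the error in (10) also has the optimal order.

## 4. A Threshold Algorithm

Suppose that the scores are calibrated and that $B\ge2T$. Put $\Psi_0(x_0)=\mathbb Ev(X_T)$.

### 4.1 Offline Thresholds

Let $(k_t)$ solve (8), and fix $\eta\in(0,1/2]$. Set

$$
n_t=1+(1-\eta)(k_t-1)+\frac\eta2,\qquad y_t=z(n_t),\qquad J=\log\frac e\eta,\qquad J_t=J+\log n_t .
$$

For a sufficiently large absolute constant $C_0$, define

$$
\varepsilon_t=\eta\bar\tau_t+C_0\,\ell_t\sqrt{(H+J)J_t},\qquad \theta_t=\bar\tau_ty_t-\varepsilon_t .
$$

These numbers depend only on $B$, $\eta$ and the profiles $(\bar\tau_t)$ and $(\ell_t)$.

### 4.2 Online Search

**Algorithm 1.** Start with a reserve of $B-T$ evaluations. For $t=1,\dots,T$:

1. Evaluate a fresh candidate $x$, and compute $D=\Psi_t(x)-\Psi_{t-1}(X_{t-1}^*)$.
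2. If the reserve is zero or $D\ge\theta_t$, set $X_t^*=x$ and move to the next step.
3. Otherwise reduce the reserve by one and return to line 1.

The algorithm never uses more than $B$ evaluations. Let $\varpi=\max_t\bar\tau_t/\sum_t\bar\tau_t$ be the largest share of the total sensitivity held by one step.

**Theorem 4** (Optimality among tree searches). *Under Assumptions 1 and 2, with calibrated scores and $B\ge2T$, Algorithm 1 has gain*

$$
\Gamma\ge\Bigl(1-C\eta-\frac{8\varpi}{\eta^2}\Bigr)U(B)-C\Lambda H\log\frac e\eta .
$$

*Along any sequence of such instances with $\varpi\to0$ and $\Lambda H/U(B)\to0$, the optimal gain over all tree searches is $(1+o(1))U(B)$. Algorithm 1 attains it to this order when $\eta\to0$ sufficiently slowly.*

The proof is in Appendix B. In this regime, maintaining several trajectories or revisiting earlier steps brings no first-order benefit.

Stopping within a step does bring one. For a flat profile and $B=KT$, the leading gain per unit of sensitivity rises from $a_K$ to $b(K)$:

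| $K$ | 2 | 4 | 8 |
|---|---|---|---|
| Fixed counts, $a_K$ | 0.564 | 1.029 | 1.424 |
| Thresholds, $b(K)$ | 0.798 | 1.271 | 1.647 |

For large $K$ and fixed $c>0$, the standard Gaussian expansions are

$$
a_K=z(K)+\frac{\gamma+o(1)}{z(K)},\qquad b(cK)=z(K)+\frac{1+\log c+o(1)}{z(K)},
$$

where $\gamma$ is Euler's constant. The two leading terms thus agree when thresholds use a fraction $e^{\gamma-1}\approx0.655$ of the budget.

## 5. Concluding Remarks

The factorization into a step weight and a Gaussian order statistic holds for the final score, with a dimension-free error. Its weights are covariances of the unsearched sampler. Water-filling with these weights is nearly optimal among count schedulers. For calibrated scores, reservation thresholds are optimal to leading order among all tree searches.

The results have three limitations. The end-to-end statements require Assumption 2, which the one-step statement does not. Theorem 4 requires calibration, and we do not determine the best tree search that observes only imperfect scores. Finally, operators that modify a noise vector, such as local perturbation, fall outside Definition 1.

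## Appendix A. Proofs for Section 3

We use four standard facts. For the inequalities behind the first two, see Boucheron et al. (2013, Chapters 2, 3 and 5).

**(F1)** For a standard Gaussian vector $\xi$, we have $\operatorname{Var}f(\xi)\le\mathbb E|\nabla f(\xi)|^2$. If $N\ge0$ is an $\ell$-Lipschitz function of $\xi$, then for $y\ge0$ and $n\ge1$,

$$
\mathbb E(N-\|N\|_2)^2\le2\ell^2,\qquad
\mathbb P\bigl(|N-\|N\|_2|>\ell(1+y)\bigr)\le2e^{-y^2/2},\qquad
\bigl\|N-\|N\|_2\bigr\|_n\le C\ell\sqrt n .
$$

These follow from the Poincaré and concentration inequalities, because $\mathbb E(N-\|N\|_2)^2\le2\operatorname{Var}N$ and $0\le\|N\|_2-\mathbb EN\le\sqrt{\operatorname{Var}N}$.

**(F2)** If $R\in\mathrm{SG}(\nu,c)$, then $\|R\|_n\le C(\sqrt\nu+c)n$ for $n\ge1$. If a probability measure $Q$ has density at most $e^D$, then

$$
|\mathbb E_QR|\le\sqrt{2\nu D}+cD .
$$

To see this, optimize $\theta\,\mathbb E_QR\le D+\log\mathbb Ee^{\theta R}$ over $\theta$. In particular, $a_K\le\sqrt{2\log K}$ and $b(k)\le\sqrt{2\log k}$.

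**(F3)** Let $Q$ have finite relative entropy $D$ with respect to Wiener measure. There is a progressively measurable $u$ such that $W-\int_0^\cdot u_r\,dr$ is a $Q$-Brownian motion and $\mathbb E_Q\int|u_r|^2dr=2D$ (Föllmer, 1985; Lehec, 2013).

**(F4)** Among couplings of two real laws, the monotone coupling minimizes $\mathbb E\psi(Y-Y')$ for every nonnegative convex $\psi$ (Cambanis et al., 1976).

**Lemma 1** (Freezing the volatility). *Let $W$ be the canonical Brownian motion in $\mathbb R^d$ on a bounded interval. Let $\alpha_r$ be a progressively measurable $\mathbb R^d$-valued path functional with $\mathbb E\int|\alpha_r|^2dr<\infty$. Put*

$$
\rho_r=(\mathbb E|\alpha_r|^2)^{1/2},\qquad\delta_r=|\alpha_r|-\rho_r,\qquad e_r=\alpha_r/|\alpha_r|,
$$

*with $e_r$ a fixed unit vector when $\alpha_r=0$. Suppose that $\int\mathbb E\delta_r^2\,dr\le\nu$. Suppose also that, for every path $\omega$ and every $u\in L^2$,*

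$$
\int\Bigl|\alpha_r\Bigl(\omega+\int_0^\cdot u\Bigr)-\alpha_r(\omega)\Bigr|\,|u_r|\,dr\le\frac c2\int|u_r|^2dr. \tag{11}
$$

*Then $\widehat W=\int_0^\cdot\langle e_r,dW_r\rangle$ is a Brownian motion in the filtration of $W$, and*

$$
\int\langle\alpha_r,dW_r\rangle=\int\rho_r\,d\widehat W_r+R,\qquad R\in\mathrm{SG}(\nu,c).
$$

*Proof of Lemma 1.* The first claim is Lévy's characterization. The identity holds with $R=\int\delta_r\langle e_r,dW_r\rangle$.

Let $Q$ have bounded density and relative entropy $D$. Take $u$ from (F3), and put $\widetilde W=W-\int_0^\cdot u$. The integral of $\delta_re_r$ against $\widetilde W$ has $Q$-mean zero, because the bounded density gives $\mathbb E_Q\int\delta_r^2\,dr<\infty$. Hence

$$
|\mathbb E_QR|\le\mathbb E_Q\!\int|\delta_r(W)||u_r|\,dr
\le\mathbb E_Q\!\int|\delta_r(\widetilde W)||u_r|\,dr+\mathbb E_Q\!\int|\alpha_r(W)-\alpha_r(\widetilde W)||u_r|\,dr .
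$$

Since $\widetilde W$ is Brownian under $Q$, Cauchy–Schwarz bounds the first term by $\sqrt{2\nu D}$. By (11), the second is at most $cD$.

Now let $c|\theta|<1$, and choose $Q$ with density proportional to $e^{\theta R}\mathbf 1_{\{|R|\le n\}}$ for large $n$. Then

$$
\log\mathbb E\bigl[e^{\theta R};|R|\le n\bigr]=\theta\,\mathbb E_QR-D\le|\theta|\sqrt{2\nu D}-(1-c|\theta|)D\le\frac{\nu\theta^2}{2(1-c|\theta|)} .
$$

Let $n\to\infty$. ∎

*Proof of Theorem 1.* Drop the indices, and put $f(\xi)=\Psi_t(x+s_t\xi)$. Its gradient is $\kappa$-Lipschitz. If $\tau=0$, then $f$ is constant and the claims are trivial, so assume $\tau>0$.

*Part (i).* Let $F(r,y)=\mathbb Ef(y+\sqrt{1-r}\,\xi)$. Itô's formula gives

$$
f(W_1)=m+\int_0^1\langle\alpha_r,dW_r\rangle,\qquad\alpha_r=\nabla_yF(r,W_r). \tag{12}
$$

The map $\nabla_yF(r,\cdot)$ is $\kappa$-Lipschitz. By (F1), $\mathbb E\delta_r^2\le2\kappa^2r$, so we may take $\nu=\kappa^2$. The left side of (11) is at most

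$$
\kappa\int_0^1\Bigl(\int_0^r|u|\Bigr)|u_r|\,dr=\frac\kappa2\Bigl(\int_0^1|u|\Bigr)^2\le\frac\kappa2\int_0^1|u|^2,
$$

so we may take $c=\kappa$. Itô's isometry gives $\int\rho_r^2\,dr=\tau^2$. By Lemma 1,

$$
Z^\circ=\tau^{-1}\!\int_0^1\rho_r\,d\widehat W_r\sim\mathcal N(0,1),\qquad f(W_1)-m-\tau Z^\circ\in\mathrm{SG}(\kappa^2,\kappa). \tag{13}
$$

The pair $(S,\tau Z)$ is the monotone coupling of the same two laws. Apply (F4) with $\psi(y)=e^{\theta(y-m)}$.

*Part (ii).* Taylor's inequality gives $|m-f(0)|\le\frac\kappa2\mathbb E|\xi|^2=\kappa d/2$. The triangle inequality and (F1) give

$$
|\tau-\sigma|^2\le\operatorname{Var}\bigl(f(\xi)-\langle\nabla f(0),\xi\rangle\bigr)\le\kappa^2d .
$$

*Part (iii).* The candidate with the largest rank variable has density $K\Phi(Z)^{K-1}\le K$ relative to a single candidate. Its rank variable has mean $a_K$. Apply (F2) to its remainder. ∎

The proof applies to any function with a $\kappa$-Lipschitz gradient. Let $g$ be such a function, and let $\xi^*$ be selected in any way from $K$ independent Gaussian vectors. Applying (4) to $g$ and $-g$ gives

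$$
|\mathbb Eg(\xi^*)-\mathbb Eg(\xi)|\le\operatorname{sd}(g)\,a_K+C\kappa\log K, \tag{14}
$$

where $\operatorname{sd}(g)$ is the standard deviation of $g(\xi)$.

**Lemma 2** (Law of the output path). *Attach independent, identically distributed marks to the nodes, each mark including that node's noise. For any tree search, the marks along the output path have density at most $e^H$ relative to the product law. Moreover, real numbers $k_t\ge1$ with $\sum_tk_t\le B$ satisfy $\sum_t\log k_t\le H$.*

*Proof of Lemma 2.* Reaching $(j_1,\dots,j_T)$ requires at least $\sum_tj_t$ evaluations. There are $\binom BT$ tuples with $\sum_tj_t\le B$, and the marks along each fixed path have the product law. A union bound proves the first claim. The second follows from concavity of the logarithm and (3). ∎

**Lemma 3** (Selection by an imperfect score). *Let $f$ and $g$ have $\kappa$-Lipschitz gradients, with $\operatorname{sd}(f)>0$ and $\operatorname{sd}(g)\le3\operatorname{sd}(f)$. Let $\xi^*$ maximize $f$ among $K\ge2$ independent standard Gaussian vectors, with ties broken uniformly. Then*

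$$
\Bigl|\mathbb Eg(\xi^*)-\mathbb Eg(\xi)-\frac{\operatorname{Cov}(f,g)}{\operatorname{sd}(f)}\,a_K\Bigr|\le C\kappa\log^2K .
$$

*Proof of Lemma 3.* By centering and a common rescaling, assume that $\mathbb Ef=\mathbb Eg=0$ and $\operatorname{sd}(f)=1$. Put $n=2+\log K\le C\log K$. If $\kappa\sqrt n>1$, then (14) bounds the left side by $6a_K+C\kappa n\le C\kappa n$. So assume $\kappa\sqrt n\le1$.

Realize $\xi=W_1$. Let $Z$ be the rank variable of $f$, and let $Z^\circ$ be as in (13). With $\chi(z)=K\Phi(z)^{K-1}$, we have $\mathbb Eg(\xi^*)=\mathbb E[g\chi(Z)]$.

*Step 1: a bound on $\chi'$.* Put $y=K(1-\Phi(z))$ and $\tilde\chi(z)=Ke^{-y/2}$. We have $\Phi(z)^{K-2}\le e^{2-y}$. The bound on $b$ in (F2) gives $\varphi(z)\le(y/K)\sqrt{2\log(K/y)}$. Therefore

$$
0\le\chi'(z)\le e^2Kye^{-y}\sqrt{2\log(K/y)}\le C\sqrt n\,\tilde\chi(z). \tag{15}
$$

The function $\tilde\chi$ is increasing, is at most $K$, and has Gaussian mean $\int_0^Ke^{-y/2}dy\le2$. For any random variable $Y$ and any standard normal $N$, Hölder's inequality gives

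$$
\mathbb E\bigl[|Y|\tilde\chi(N)\bigr]\le2K^{1/n}\|Y\|_n\le2e\|Y\|_n . \tag{16}
$$

*Step 2: replacing $Z$ by $Z^\circ$.* Both $f-Z$ and $f-Z^\circ$ belong to $\mathrm{SG}(\kappa^2,\kappa)$, so $\|Z-Z^\circ\|_{2n}\le C\kappa n$. Theorem 1(i) for $g$ gives $\|g\|_{2n}\le C(\sqrt n+\kappa n)\le C\sqrt n$. By (15), the monotonicity of $\tilde\chi$, and (16),

$$
\bigl|\mathbb E[g(\chi(Z)-\chi(Z^\circ))]\bigr|\le C\sqrt n\,\mathbb E\bigl[|g||Z-Z^\circ|(\tilde\chi(Z)+\tilde\chi(Z^\circ))\bigr]\le C\kappa n^2 .
$$

*Step 3: the main term.* Let $\alpha_r$ and $\beta_r$ be the integrands (12) of $f$ and $g$. The symbols $\rho_r,\delta_r,e_r$ refer to $\alpha_r$. Since $\rho$ is deterministic, Itô's formula gives

$$
\chi(Z^\circ)=1+\int_0^1\mathbb E[\chi'(Z^\circ)\mid\mathcal F_r]\,\rho_r\langle e_r,dW_r\rangle .
$$

Gaussian integration by parts gives $\mathbb E\chi'(Z^\circ)=a_K$. Also $\operatorname{Cov}(f,g)=\int_0^1\mathbb E\langle\alpha_r,\beta_r\rangle\,dr$. Itô's isometry now yields

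$$
\mathbb E[g\chi(Z^\circ)]-a_K\operatorname{Cov}(f,g)=\int_0^1\mathbb E[Y_r\chi'(Z^\circ)]\,dr, \tag{17}
$$

where

$$
Y_r=\rho_r\langle e_r,\beta_r\rangle-\mathbb E\langle\alpha_r,\beta_r\rangle
=\bigl(\langle\alpha_r,\beta_r\rangle-\mathbb E\langle\alpha_r,\beta_r\rangle\bigr)-\delta_r\langle e_r,\beta_r\rangle .
$$

For $N$ as in (F1), factoring a difference of squares gives

$$
\|N^2-\mathbb EN^2\|_n\le C\ell\sqrt n\,(\|N\|_2+\ell\sqrt n).
$$

Apply this to $N=|\alpha_r\pm\beta_r|$ with $\ell=2\kappa$, and use polarization to bound the first part of $Y_r$. The second part has $L^n$ norm at most $\|\delta_r\|_{2n}\|\beta_r\|_{2n}$, and (F1) applies to both factors. Together,

$$
\|Y_r\|_n\le C\kappa\sqrt n\,(\rho_r+\|\beta_r\|_2+1).
$$

We have $\int\rho_r^2\,dr=1$ and $\int\|\beta_r\|_2^2\,dr\le9$. By (15) and (16), the absolute value of (17) is at most $C\kappa n$. Combining this with Step 2 proves the lemma. ∎

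*Proof of Theorem 2.* Since $V_T=v$ and $V_0(x_0)=\mathbb Ev(X_T)$,

$$
\Gamma=\sum_t\mathbb E\bigl[V_t(X_t^*)-V_{t-1}(X_{t-1}^*)\bigr]. \tag{18}
$$

All terms are integrable, by quadratic growth and Lemma 2.

*Step 1: concentration of the local parameters.* Fix $t$. Let $f_x$ and $g_x$ be the centered versions of $\Psi_t(x+s_t\xi)$ and $V_t(x+s_t\xi)$. Put

$$
p(x)=\bigl(\|f_x\|_2,\ \|g_x\|_2,\ \|f_x-g_x\|_2\bigr).
$$

The gradient of $f_x-f_{x'}$ in $\xi$ has norm at most $L_ts_t|x-x'|$. By the Poincaré inequality,

$$
\|f_x-f_{x'}\|_2\le L_ts_t|x-x'|, \tag{19}
$$

and the same holds for $g$. Thus each $p_i(\bar X_t)$ is a nonnegative $2\ell_t$-Lipschitz function of the unsearched noises.

Let $\bar p_i=\|p_i(\bar X_t)\|_2$ and $\Delta_t(x)=\sum_{i=1}^3|p_i(x)-\bar p_i|$. Our normalization gives $\bar p_1=\bar p_2=\bar\tau_t$ and $\bar p_3\le2\bar\tau_t$. Take $n=1+H$, and note that $H\ge\log2$. Jensen's inequality, Lemma 2 and (F1) give

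$$
\mathbb E\Delta_t(\bar X_t^*)^2\le e^{H/n}\|\Delta_t(\bar X_t)\|_{2n}^2\le C\ell_t^2H . \tag{20}
$$

*Step 2: the conditional gain.* Condition on the history at step $t$, including $\bar X_t^*=x$ and $K_t=K$. The candidates are still independent Gaussians, and $V_{t-1}(X^*_{t-1})=\mathbb E_\xi V_t(x+s_t\xi)$. The conditional value of the $t$-th term in (18) is therefore $\mathbb Eg_x(\xi^*)$, where $\xi^*$ is selected by $f_x$. We claim that

$$
|\mathbb Eg_x(\xi^*)-w_ta_K|\le C\bigl(\Delta_t(x)\sqrt{\log K}+\kappa_t\log^2K\bigr). \tag{21}
$$

For $K=1$ both sides vanish, so let $K\ge2$.

If $\Delta_t(x)>\bar\tau_t/2$, then $p_2(x)\le3\Delta_t(x)$ and $|w_t|\le2\Delta_t(x)$. In this case (21) follows from (14).

Otherwise $p_1(x)\ge\bar\tau_t/2$ and $p_2(x)\le3p_1(x)$, so Lemma 3 applies. Define

$$
\Theta(p)=\frac{p_1^2+p_2^2-p_3^2}{2p_1}.
$$

Then $\Theta(p(x))=\operatorname{Cov}(f_x,g_x)/p_1(x)$. By (5) and the tower property, $\Theta(\bar p)=w_t$. On the $\ell^1$-ball of radius $\bar\tau_t/2$ about $\bar p$, the gradient of $\Theta$ is bounded by an absolute constant. Hence $|\Theta(p(x))-w_t|\le C\Delta_t(x)$, which proves (21).

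*Step 3: summation.* Lemma 2 gives $\sum_t\log K_t\le H$ pathwise. By Cauchy–Schwarz and (20),

$$
\sum_t\mathbb E\bigl[\Delta_t(\bar X_t^*)\sqrt{\log K_t}\bigr]\le(C\Lambda^2H)^{1/2}H^{1/2}\le C\Lambda H .
$$

Also $\sum_t\kappa_t\log^2K_t\le\bar\kappa H\log B$. This proves (6).

For calibrated scores, $f_x=g_x$. Then (4) gives (21) with $\log K$ in place of $\log^2K$, and $\sum_t\kappa_t\log K_t\le\Lambda H$. ∎

*Proof of Corollary 1.* Every count scheduler satisfies $\sum_tw_ta_{K_t}\le\sum_tw_ta_{K_t^\circ}$ pathwise. Take expectations and apply (6) to both schedulers. ∎

*Proof of Theorem 3.* *Part (i).* For $r\in(t-1,t]$, put

$$
Y_r=\bar X_t+s_t(W_r-W_{t-1}),\qquad
\alpha_r=s_t\,\mathbb E_\xi\nabla V_t\bigl(Y_r+s_t\sqrt{t-r}\,\xi\bigr).
$$

As in (12),

$$
V_t(X_t)-V_{t-1}(X_{t-1})=\int_{t-1}^t\langle\alpha_r,dW_r\rangle,\qquad\text{so}\qquad\int_{t-1}^t\rho_r^2\,dr=\bar\tau_t^2 .
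$$

The vector $Y_r$ is an $A_t$-Lipschitz function of $(\xi_1,\dots,\xi_{t-1},W_r-W_{t-1})$. Hence $\alpha_r$ is an $\ell_t$-Lipschitz function of these variables. By (F1), $\int_0^T\mathbb E\delta_r^2\,dr\le2\Lambda^2$.

Shifting the path by $\int_0^\cdot u$ moves this list of variables by at most $\|u\|_{L^2}$ in Euclidean norm. The left side of (11) is therefore at most

$$
\|u\|_{L^2}\sum_t\ell_t\Bigl(\int_{t-1}^t|u|^2\Bigr)^{1/2}\le\Lambda\|u\|_{L^2}^2 .
$$

Apply Lemma 1 with $\nu=2\Lambda^2$ and $c=2\Lambda$. The variables $Z_t=\bar\tau_t^{-1}\int_{t-1}^t\rho_r\,d\widehat W_r$ have the stated properties, because $\rho$ is deterministic and $\widehat W$ is an $(\mathcal F_r)$-Brownian motion.

*Part (ii).* Mark each node with an independent Brownian segment of unit duration whose endpoint is the node's noise. Concatenating the segments along the output path defines $Z_t^*$ and $R^*$ through part (i). Lemma 2 and (F2) give

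$$
|\mathbb ER^*|\le2\Lambda(\sqrt H+H).
$$

For a node $o$ of depth $t$, let $Z_o$ be the value of $Z_t$ on the path to $o$. Let $E_o$ be the event that $o$ is evaluated. Before evaluating $o$, the search sees nothing in the subtree rooted at $o$. Thus $E_o$ is determined by the marks outside that subtree and by the search's own randomness. Conditional on these, $Z_o$ is standard normal, because $Z_t$ is independent of $\mathcal F_{t-1}$.

For every real $z$,

$$
Z_t^*\le z+\sum_{o\text{ of depth }t}\mathbf 1_{E_o}(Z_o-z)_+ .
$$

Let $N_t\ge1$ be the number of evaluated nodes of depth $t$. Taking expectations and using (7) gives $\mathbb EZ_t^*\le b(\mathbb EN_t)$. Since $\sum_t\mathbb EN_t\le B$ and $b$ is increasing, $\sum_t\bar\tau_t\,\mathbb EZ_t^*\le U(B)$. ∎

*Proof of Proposition 1.* Here $V_t=v+\frac L2(1-t/T)$, $L_t=L$ and $A_t^2=t/T$. Hence $\Lambda\le L$. A direct computation gives

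$$
\bar\tau_t^2=\frac{L^2}T\Bigl(\lambda^2+\frac{t-1/2}T\Bigr)\le\frac{L^2(\lambda^2+1)}T .
$$

Let $Y_t$ be $\lambda$ plus the first coordinate of $X_t^*$. The search maximizes $|Y_t|$ among its candidates. Comparing with the candidate that moves farthest in the direction of the sign of $Y_{t-1}$ (either direction if $Y_{t-1}=0$) gives

$$
\mathbb E|Y_t|\ge\mathbb E|Y_{t-1}|+a_K/\sqrt T .
$$

By Jensen's inequality, $\mathbb Ev(X_T^*)\ge\frac L2(\lambda+\sqrt Ta_K)^2$. Subtract $\mathbb Ev(X_T)=\frac L2(\lambda^2+1)$. ∎

## Appendix B. Proof for Section 4

Put $\mathfrak m(z)=\mathbb E[Z\mid Z\ge z]$ and $\mathfrak m(-\infty)=0$. We have

$$
\mathfrak m'(z)=\mathfrak m(z)(\mathfrak m(z)-z)=1-\operatorname{Var}(Z\mid Z\ge z)\in[0,1].
$$

Thus $\mathfrak m$ is nondecreasing and $1$-Lipschitz, and $0\le\mathfrak m(z)\le z_++1$.

*Proof of Theorem 4.* *Step 1: deterministic estimates.* By (9),

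$$
\lambda^*k_t/\bar\tau_t=\mathfrak m(z(k_t))-z(k_t),
$$

and the right side is nonincreasing in $k_t$. So $k_t/\bar\tau_t$ is smallest at a step where $k_t$ is largest. Summing over $t$ gives $k_{\max}:=\max_tk_t\le\varpi B$.

Since $B\ge2T$, we have $k_{\max}\ge2$, $H\ge T\log2$ and $U(B)\ge b(2)\sum_t\bar\tau_t$. It also follows that

$$
n_t\le k_{\max},\qquad\sum_t(n_t-1)\le(1-\eta/2)(B-T). \tag{22}
$$

We have $1-\Phi(y_t)=1/n_t$ and $\Phi(y_t)\ge\eta/e$, so the Gaussian tail bound gives $y_t^2\le2J_t$. Lemma 2 gives $J_t\le H+J$ and $\sum_tJ_t\le TJ+H\le CHJ$. By Cauchy–Schwarz,

$$
\sum_t\varepsilon_t\le C\eta\,U(B)+C\Lambda HJ. \tag{23}
$$

Finally, concavity and $b(1)=0$ give $b(n_t)\ge(1-\eta)b(k_t)$.

*Step 2: good states.* Call $x$ *good at step $t$* if

$$
|\tau_t(x)-\bar\tau_t|\le C_1\ell_t\sqrt{H+J}.
$$

By (19), $\tau_t(\bar X_t)$ is an $\ell_t$-Lipschitz function of the noises, and its $L^2$ norm is $\bar\tau_t$. By (F1) and Lemma 2, the probability that some $\bar X_t^*$ is not good is at most

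$$
2Te^H\exp\Bigl(-\tfrac12\bigl(C_1\sqrt{H+J}-1\bigr)^2\Bigr).
$$

Since $T\le H/\log2$, a large absolute constant $C_1$ makes this at most $\eta$.

*Step 3: the test at a good state.* Fix a good state $x$. By calibration, the increment $D$ of a fresh candidate has mean zero. By Theorem 1, we can write

$$
D=q(Z),\qquad q(z)=\tau_t(x)z+R(z),
$$

where $q$ is nondecreasing and $R(Z)\in\mathrm{SG}(\kappa_t^2,\kappa_t)$. In particular, $\mathbb P(|R(Z)|>2\kappa_ty)\le3e^{-y}$ for $y\ge0$.

Let $|z|\le|y_t|+1$. Each of the intervals $[z-\eta,z]$ and $[z,z+\eta]$ has Gaussian measure at least $\eta\varphi(|y_t|+2)\ge e^{-CJ_t}$. Each therefore contains a point where $|R|\le C\kappa_tJ_t$. Monotonicity of $q$ gives

$$
|q(z)-\bar\tau_tz|\le\eta\bar\tau_t+|\tau_t(x)-\bar\tau_t|(|y_t|+2)+C\kappa_tJ_t\le\varepsilon_t. \tag{24}
$$

The last inequality holds for large $C_0$, because $\kappa_t\le\ell_t$ and $J_t\le H+J$.

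By (24), $q(y_t)\ge\theta_t$. Up to a null set, the event $\{D\ge\theta_t\}$ is therefore $\{Z\ge\zeta\}$ for some $\zeta\in[-\infty,y_t]$. We claim that

$$
\bar\tau_t\mathfrak m(\zeta)\ge\bar\tau_t\mathfrak m(y_t)-3\varepsilon_t. \tag{25}
$$

If $3\varepsilon_t/\bar\tau_t\ge(y_t)_++1$, the right side is nonpositive. Otherwise (24) applies at $z=y_t-3\varepsilon_t/\bar\tau_t$ and gives $q(z)<\theta_t$. Then $\zeta\ge z$, and (25) follows from the Lipschitz property of $\mathfrak m$.

We have $0\le\mathfrak m(\zeta)\le\mathfrak m(y_t)=b(n_t)\le\sqrt{2J_t}$. Conditioning on $\{Z\ge\zeta\}$ has density at most $n_t$, so (F2) bounds the conditional mean of $R$ by $C\kappa_tJ_t$ in absolute value. Together with (25), this gives

$$
\mathbb E[D\mid D\ge\theta_t]\ge\bar\tau_tb(n_t)-C\varepsilon_t. \tag{26}
$$

*Step 4: the reserve.* At step $t$, consider all children of the current node, whether evaluated or not. Let $G_t$ be the number of them that precede the first child whose rank variable is at least $y_t$. Given all marks of smaller depth, the children's rank variables are independent standard normals. Hence the $G_t$ are independent geometric variables, with means $n_t-1$ and variances $n_t(n_t-1)$. Chebyshev's inequality and (22) give

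$$
\mathbb P\Bigl(\sum_tG_t\ge B-T\Bigr)\le\frac{4k_{\max}}{\eta^2(B-T)}\le\frac{8\varpi}{\eta^2}.
$$

At a good state, the algorithm rejects at most $G_t$ candidates. So, with probability at least $1-\eta-8\varpi/\eta^2$, all states are good and the reserve never reaches zero.

*Step 5: the gain.* Let $E_t$ be the event that the candidate kept at step $t$ was drawn while the reserve was positive. Condition on the history at the start of the step, and let $j$ be the reserve and $\pi=\mathbb P(D\ge\theta_t)$. A candidate drawn with zero reserve is kept unconditionally and has mean increment zero. The conditional expected increment is therefore

$$
\bigl(1-(1-\pi)^j\bigr)\,\mathbb E[D\mid D\ge\theta_t]=\mathbb P(E_t\mid\text{history})\,\mathbb E[D\mid D\ge\theta_t],
$$

interpreted as zero if $\pi=0$. It is nonnegative at every state, because $D$ is centered. Now (18), (26) and Step 4 give

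$$
\Gamma\ge\Bigl(1-\eta-\frac{8\varpi}{\eta^2}\Bigr)_+\sum_t\bigl(\bar\tau_tb(n_t)-C\varepsilon_t\bigr)_+ .
$$

The stated bound follows from $b(n_t)\ge(1-\eta)b(k_t)$ and (23).

For the last assertion, let $\eta\to0$ so slowly that $\varpi/\eta^2\to0$ and $\Lambda H\log(e/\eta)/U(B)\to0$. Then compare with (10), using $\sqrt H\le CH$. ∎
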